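# How Many Blocks Does Block Minimization Learn From?

Claude

*Autonomous unpublished manuscript*

Block minimization trains a linear SVM on data larger than memory by loading one block at a time and updating its dual variables. It is preferred to sub-sampling because it converges to the model of the whole data set. We ask how much of the data the model reflects after $k$ passes. For independent instances from a smooth distribution, stored in a fixed number of blocks of size $b$, we determine the trajectory of the model as $b$ grows. During the first $o(b)$ passes, accurate solutions of the sub-problems return, to first order, the SVM of the last block read. The other blocks then enter with explicit weights, which are Poisson weights if the order is cyclic. The same law holds at almost every pass when each sub-problem receives only one round of coordinate descent. We also obtain the number of passes with its leading constant. If the blocks are permuted at each pass, this number increases with the block size. A small modification attains in three passes an accuracy for which the original method needs $\Omega(b\log b)$.

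Additional Key Words and Phrases: Block minimization, dual coordinate descent, sub-sampling, support vector machines

## 1. INTRODUCTION

When a training set exceeds the memory, the cost of training a linear classifier is governed by the number of passes over the disk. The cheapest option is to keep one memory load of data and discard the rest. Yu et al. [2012] propose block minimization for applications in which this sub-sampling loses accuracy. They split the data at random into $m$ files, and repeatedly load a file and update its dual variables. They prove linear convergence to the optimum of the whole problem. They also warn that accurately solving a *primal* sub-problem gives a model of the current block only, and they contrast this with the dual method.

Convergence does not tell us when the other blocks begin to matter. We study one question in one setting:

— Question: After $k$ passes of the dual method, from how many blocks has the model learned?

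— Setting: Instances are drawn independently from a fixed smooth distribution. The penalty parameter $C$ and the number of blocks $m$ are fixed, and the block size $b$ grows.

The answer is *one block*, until $k$ is of order $b$. The behavior expected of the primal method thus occurs in the dual method too. We give a formula for the model throughout the transition from one block to all $m$. The formula bears on three design choices.

1. *Accuracy of the sub-problems.* At almost every pass, one round of coordinate descent per block gives the same model as an exact solution, to first order.
2. *Block size.* Yu et al. [2012, Eq. (6) and footnote 6] expect larger blocks to need fewer passes, and note that they know of no theory for this. In our setting it is true for the cyclic order with $m\ge3$. It is false for the permuted order that they recommend.
3. *Order of the blocks.* For large $m$, the cyclic order needs about $m^2/(2\pi^2)$ times as many passes as the permuted order. Such a gap was known for a specially constructed quadratic function [Sun and Ye 2021; Lee and Wright 2019]. Here it occurs with probability tending to one.

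Section 2 describes the algorithm and our assumption. Section 3 states the main theorems, and Section 4 derives their consequences. Section 5 gives the three-pass modification. We compare with earlier work in Section 6 and conclude in Section 7. All proofs are in the appendices.

## 2. BLOCK MINIMIZATION ON INDEPENDENT DATA

Let $(x_i,y_i)\in\mathbb R^n\times\{-1,+1\}$, $i=1,\dots,l$, be the training set, and put $z_i=y_ix_i$. The indices are split, independently of the data, into $m\ge2$ blocks $B_1,\dots,B_m$ of size $b=l/m$. The SVM model $w^*$ solves

$$\min_w\ \frac12\|w\|^2+\sum_{j=1}^mL_j(w),\qquad L_j(w)=C\sum_{i\in B_j}\max(1-w^Tz_i,0).\tag{1}$$

The dual problem is

$$\min_{0\le\alpha_i\le C}\ f(\alpha)=\frac12\|w\|^2-\sum_i\alpha_i,\qquad\text{where } w=\sum_i\alpha_iz_i.\tag{2}$$

Its optimal value $f^*$ is the negative of that of (1). Algorithm 1 is the dual method of Yu et al. [2012].

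**ALGORITHM 1:** Dual block minimization

> 1. Set $\alpha=0$ and $w=0$.
> 2. For $k=1,2,\dots$ (outer iteration), visit each block $B_j$ once (inner iteration):
>
>    2.1. Load $B_j$ and decrease $f$ over $\alpha_i$, $i\in B_j$, maintaining $w$.
>
>    2.2. Call the resulting model $w^{k,j}$.

The order of the visits is either *cyclic*, meaning $1,\dots,m$, or *permuted*, meaning an independent uniform permutation at each outer iteration. We consider two solvers for step 2.1.

— The *accurate solver* returns an exact minimizer over the block.

— The *loose solver* runs rounds of dual coordinate descent [Hsieh et al. 2008]. A round draws a fresh uniform permutation of $B_j$ and minimizes $f$ over each variable in that order. Any stopping rule may be used, provided that the number of rounds lies between $1$ and a constant $N$.

Let $R(w)=\mathbb E\max(1-w^Tz,0)$ be the expected loss. The following assumption holds throughout.

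**ASSUMPTION 2.1.** *The $z_i$ are independent copies of a random unit vector $z$ with two properties.*

(a) *There is $c_0$ such that $\Pr(|a^Tz-t|\le\eta)\le c_0\eta$ for all unit vectors $a$, all $t$, and all $\eta>0$.*

(b) *$R$ has a minimizer $w^\circ$, and $\nabla R(w)=H(w-w^\circ)+O(\|w-w^\circ\|^2)$ for a symmetric positive definite $H$.*

For example, it suffices that $n\ge3$, that $z$ has a smooth positive density on the sphere, and that $\mathbb Ez\ne0$. Then $R$ is coercive, and $\|w^\circ\|>1$ because $\nabla R=-\mathbb Ez$ on the unit ball. Outside that ball $R$ is smooth. Its Hessian is a positively weighted integral of $zz^T$ over $\{z:\|z\|=1,\ w^Tz=1\}$, a set that spans $\mathbb R^n$.

All limits are for $b\to\infty$. Constants may depend on the distribution and on $n,m,C,N$. We write $X=\tilde O(h)$ if $\|X\|\le h\log^cb$ for a constant $c$. For random $X$, this is required with probability tending to one.

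Let $\hat w_j$ minimize $\frac12\|w\|^2+L_j(w)$. This is the model obtained by sub-sampling to block $j$. Let $\bar w$ be the average of the $\hat w_j$. Standard arguments, included in Appendix A.1, show that the vectors $\sqrt b(\hat w_j-w^\circ)$ converge in distribution to independent copies of a nondegenerate centered Gaussian, and that

$$w^*=\bar w+\tilde O(b^{-3/4}).\tag{3}$$

Thus $b^{-1/2}$ is the distance between sub-sampling and full training. To tell them apart, we must locate $w^{k,j}$ with a smaller error.

Our analysis follows the *share* of each block in the model,

$$s_j=\sum_{i\in B_j}\alpha_iz_i,\qquad w=s_1+\dots+s_m.\tag{4}$$

During a visit to $B_j$ the other shares are fixed, so

$$\text{change of }s_j=\text{change of }w.\tag{5}$$

Informally, this is why progress is slow. An accurate solution satisfies $-s_j\in\partial L_j(w)$. Near the optimum, $L_j$ resembles a quadratic function with center $\hat w_j$ and Hessian

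$$A=CbH.$$

Hence $w\approx\hat w_j-A^{-1}s_j$. To move this point to $w^*$, the share must reach a size of order $b^{1/2}$. However, successive models differ by about $b^{-1/2}$, and by (5) the share moves only this far per visit. About $b$ visits are needed.

## 3. THE MODEL AFTER $k$ OUTER ITERATIONS

Put $T=kA^{-1}$, and read block indices modulo $m$. Define

$$M_j(k)=\sum_{r=0}^\infty\frac{e^{-T}T^r}{r!}\,\hat w_{j-r}\qquad\text{for the cyclic order,}\tag{6}$$

$$M_j(k)=\bar w+e^{-(1+1/m)T}(\hat w_j-\bar w)\qquad\text{for the permuted order.}\tag{7}$$

Along an eigenvector of $H$ with eigenvalue $\lambda$, both expressions are weighted averages of the sub-sampled models. In (6), the block read $r$ visits ago receives the probability of $r$ under a Poisson distribution with mean $k/(Cb\lambda)$.

We follow the algorithm for $K=\lfloor b\log^2b\rfloor$ outer iterations. This covers the whole transition, because $M_j(K)-\bar w$ is smaller than any power of $1/b$.

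### 3.1. The Accurate Solver

**THEOREM 3.1.** *With the accurate solver and either order,*

$$\max_{1\le k\le K}\ \max_j\ \|w^{k,j}-M_j(k)\|=\tilde O(b^{-3/4}).$$

See Appendix A for the proof. If $k=o(b)$, then $T\to0$, so $\sqrt b\,(w^{k,j}-\hat w_j)\to0$ in probability. Every instance has been read $k$ times, yet the model is that of the block in memory.

### 3.2. The Loose Solver

A loose solution satisfies no optimality condition, and in the first outer iterations it may be far from $w^*$. By (5), large changes of $w$ move the shares quickly. The loose solver might therefore be expected to escape the slow dynamics. It does not.

**THEOREM 3.2.** *With the loose solver and either order,*

$$\sum_{\sqrt b<k\le K}\ \sum_j\|w^{k,j}-M_j(k)\|^2=\tilde O(b^{-1/3}).$$

*In particular, $\max_j\|w^{k,j}-M_j(k)\|\le b^{-7/12}$ for all but $\tilde O(b^{5/6})$ values of $k\le K$.*

The main step of the proof, in Appendix B, bounds the error at the end of a round by the expected decrease of $f$ in that round. We then show that all these errors together displace the shares by $\tilde O(b^{1/3})$. This is negligible beside the distance $b^{1/2}$ that the shares must travel.

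## 4. CONSEQUENCES

### 4.1. Effective Number of Blocks

Training on $r$ blocks divides the limiting variance of the model by $r$. We can therefore count the blocks behind a model by its variance. Define $m_{\rm eff}(\tau)$ by

$$\frac1{m_{\rm eff}(\tau)}=\frac1m\Big(1+\sum_{r=1}^{m-1}e^{-2\gamma_r\tau}\Big),\qquad
\gamma_r=\begin{cases}1-\cos(2\pi r/m)&\text{cyclic order,}\\ 1+1/m&\text{permuted order.}\end{cases}\tag{8}$$

**COROLLARY 4.1.** *Let $\phi$ be an eigenvector of $H$ with eigenvalue $\lambda$, and let $\sigma_\phi^2$ be the variance of the limit of $\sqrt b\,\phi^T(\hat w_j-w^\circ)$. Suppose that $k\ge1$ and $k/(Cb\lambda)\to\tau\in[0,\infty)$. With the accurate solver, for each $j$,*

$$\sqrt b\,\phi^T(w^{k,j}-w^\circ)\ \longrightarrow\ \mathcal N\big(0,\ \sigma_\phi^2/m_{\rm eff}(\tau)\big)\quad\text{in distribution.}$$

*With the loose solver, the same holds at an outer iteration drawn uniformly from $[k,k+b^{0.9}]$.*

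This answers our question. The function $m_{\rm eff}$ increases from $1$ to $m$. For the cyclic order it is about $2\sqrt{\pi\tau}$ when $1\ll\tau\ll m^2$. The directions of largest curvature are the last to benefit from the other blocks.

### 4.2. Block Size and Order of Blocks

Let $G_k$ be the value of $f-f^*$ after $k$ outer iterations, and let $k(\epsilon)$ be the first $k$ with $G_k\le\epsilon$. The gap is not normalized by $l$. One accurate outer iteration already brings it to constant order, so small $\epsilon$ measures progress beyond sub-sampling. Let $\lambda_1$ be the largest eigenvalue of $H$.

**THEOREM 4.2.** *Suppose that $\epsilon\to0$ and $\epsilon\ge b^{-1/7}$. For either solver and either order, with $\gamma_1$ as in (8),*

$$k(\epsilon)=(1+o(1))\,\frac{C\lambda_1b}{2\gamma_1}\log\frac1\epsilon\quad\text{in probability.}\tag{9}$$

Table I compares different splits of the same number of instances.

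**Table I:** The coefficient $1/(2m\gamma_1)$ of $C\lambda_1l\log(1/\epsilon)$ in (9).

| Number of blocks $m$ | 2 | 3 | 5 | 40 | 400 |
|---|---|---|---|---|---|
| Cyclic order | 0.125 | 0.111 | 0.145 | 1.02 | 10.1 |
| Permuted order | 0.167 | 0.125 | 0.0833 | 0.0122 | 0.00125 |

For the cyclic order, the coefficient is smallest at $m=3$ and then grows like $m/(4\pi^2)$. For the permuted order it equals $1/(2m+2)$, so larger blocks always need more outer iterations. With 40 blocks, the two orders differ by a factor of about 83.

The theorem also limits any global linear rate. Suppose that $G_{k+1}\le\mu G_k$ for all $k$. Since $G_0\le Cl$, taking $\epsilon=b^{-1/7}$ gives $1-\mu=O(1/b)$ with probability tending to one.

### 4.3. Many Rare Features

Document data often have more features than instances. This alone does not prevent the slow behavior. As a simple model of rare words, give each instance one additional feature of value $\sqrt\nu$ that occurs in no other instance. Here $\nu>0$ is fixed, and there are now $n+l$ features. Minimizing over the new weights replaces the loss $C\max(1-t,0)$ by

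$$\ell_\nu(t)=\max_{0\le a\le C}\Big(a(1-t)-\frac{\nu a^2}2\Big)=\int_0^C\max(1-\nu a-t,0)\,da.$$

**PROPOSITION 4.3.** *Suppose that Assumption 2.1 holds with $R(w)=\mathbb E\,\ell_\nu(w^Tz)/C$. Then Theorem 3.1 and the accurate cases of Corollary 4.1 and Theorem 4.2 hold for the enlarged data, with every model restricted to the $n$ shared features.*

Appendix C proves the results of this section.

## 5. A TECHNIQUE TO REDUCE THE NUMBER OF PASSES

The average of $M_j(k)$ over $j$ equals $\bar w$ for every $k$. By (3), the models of the first accurate outer iteration therefore already determine $w^*$ to high precision. Algorithm 2 uses their average to set the shares directly. It stores one additional vector.

**ALGORITHM 2:** Block minimization with one reset

> 1. Run one outer iteration of Algorithm 1, and let $\tilde w=\frac1m\sum_jw^{1,j}$.
> 2. In one pass, set $\alpha_i=C$ if $\tilde w^Tz_i<1$ and $\alpha_i=0$ otherwise. Recompute $w=\sum_i\alpha_iz_i$.
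> 3. Run one more outer iteration from this $\alpha$.

**THEOREM 5.1.** *With the accurate solver, Algorithm 2 ends with $w=w^*+\tilde O(b^{-3/4})$ and $f(\alpha)-f^*=\tilde O(b^{-1/2})$.*

Appendix D contains the proof. By Theorem 4.2, Algorithm 1 needs $\Omega(b\log b)$ passes to reach even the larger gap $b^{-1/7}$.

## 6. RELATED WORK

### 6.1. Convergence of Dual Methods

Yu et al. [2012] prove eventual linear convergence of Algorithm 1 with unspecified constants. Global rates for cyclic dual coordinate descent are given by Wang and Lin [2014] and studied further by Gladin and Ibodova [2026]. Shalev-Shwartz and Zhang [2013] analyze sampling from the whole data set. They refine their bounds by counting instances near the margin, an idea that we use in Lemma B.1.

Exact dual block minimization is a form of Dykstra's algorithm; see Tibshirani [2017]. Bauschke et al. [2020] give a geometric example in which that algorithm stalls for a long time. We know of no earlier description of the trajectory of Algorithm 1 on random data.

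### 6.2. Orders and Partitions

The closest results are those of Sun and Ye [2021] and Lee and Wright [2019]. They study coordinate descent on the quadratic function with Hessian $\delta I+(1-\delta)\mathbf 1\mathbf 1^T$. For small $\delta$, the cyclic order is slower than random orders by a factor quadratic in the number of coordinates. Without its error terms, our recursion (15) is their iteration in each eigendirection of $H$. The rates of that linear iteration are thus not new. Our contribution is to prove that the box-constrained SVM dual follows it for every distribution satisfying Assumption 2.1, even with loose solutions, and to identify the resulting models statistically.

For least squares, Zhu and Ye [2022] show that equal block covariance matrices are the worst case for distributed ADMM in some ranges of the step size. Mendler-Dünner and Lucchi [2020] show that repartitioning speeds up block-diagonal preconditioning. Both works concern the convergence rates of parallel methods.

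### 6.3. Statistical Analysis of SVM

Koo et al. [2008] prove a linear expansion and asymptotic normality for linear SVM. Wang et al. [2019] study its distributed estimation. Lemma A.1 is a uniform version of such expansions, proved by standard methods. Algorithm 2 corrects local problems by gradients taken at a common point, as in Shamir et al. [2014] and Jordan et al. [2019].

Appendix B views a coordinate update as a gradient step on a Moreau envelope. This view is familiar from stochastic proximal methods [Pătraşcu and Necoara 2018]. Attia et al. [2025] bound the last iterate of such large gradient steps for general smooth convex functions. We instead use a growth condition special to the SVM sub-problem.

## 7. DISCUSSION AND CONCLUSIONS

Our results are asymptotic, with the distribution and $m$ fixed, and we report no experiments. The slow behavior appears in directions where $Cb\lambda$ is large. In the experiments of Yu et al. [2012], three data sets have more features than instances per block, and the fourth has $b/n\approx7$. Our theorems do not predict the outcome at those sizes. General high-dimensional data remain open. So do shrinking heuristics and the cached method of Chang and Roth [2011], for which (5) no longer holds.

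Within our setting, the model of dual block minimization is an explicit mixture of the models of single blocks. It starts at the last block read and needs a number of passes proportional to the block size to include the others. More accurate sub-problems do not shorten this time, but one reset of the dual variables removes it.

## A. PROOF OF THEOREM 3.1

In the appendices, $b$ is large and $c$ denotes a positive constant that may change between occurrences. Put $S=\sqrt b\log b$, and let $\mathcal B$ be the ball of radius $b^{-1/2}\log^2b$ around $w^\circ$. Define

$$\xi_j=-\frac1b\sum_{i\in B_j}z_i\mathbf 1\{z_i^Tw^\circ<1\},\qquad a_j=w^\circ-H^{-1}\xi_j,\qquad v_j(s)=a_j-A^{-1}s.$$

We call $v_j=v_j(s_j)$ the *target* of block $j$.

### A.1. Properties of the Data

**LEMMA A.1.** *With probability tending to one, the following hold uniformly in $j$, $u\in\mathbb R^n$, $g\in\partial L_j(u)$, $\eta\ge0$, and $\|s\|\le S$.*

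(i) *$a_j-w^\circ=O(\sqrt{\log b/b})$. Hence $v_j(s)-w^\circ=O(b^{-1/2}\log b)$ and $v_j(s)\in\mathcal B$.*

(ii) *The number of $i\in B_j$ with $|u^Tz_i-1|\le\eta$ is $O\big(b\eta/(1+\|u\|)+\log b\big)$.*

(iii) *If $u\in\mathcal B$, then $g+s=A(u-v_j(s))+\tilde O(b^{1/4})$.*

(iv) *$\|g+s\|\ge cb\min(\|u-v_j(s)\|,1)-\tilde O(b^{1/4})$.*

PROOF. We use the relative Vapnik–Chervonenkis inequality [Boucheron et al. 2005, Section 5.1]. Let $\Pr_b$ be the empirical measure of $b$ independent points. With probability at least $1-1/b$, all sets $W$ in a class of fixed finite VC dimension satisfy

$$|{\Pr}_b(W)-\Pr(W)|=O\Big(\sqrt{\Pr(W)\log b/b}+\log b/b\Big).\tag{10}$$

Apply this in each block to Boolean combinations of at most three half-spaces. A coordinate $\zeta$ of $z$ equals $\int_0^1(\mathbf 1\{\zeta>t\}-\mathbf 1\{\zeta<-t\})\,dt$. Hence, for a combination $W$ of two half-spaces, the right side of (10) also bounds the deviation of the empirical mean of $z\mathbf 1_W(z)$.

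Assumption 2.1(a) gives $\Pr(|u^Tz-1|\le\eta)\le c_0\eta/\|u\|$, and this probability is zero if $\|u\|$ and $\eta$ are both below $1/2$. It is therefore $O(\eta/(1+\|u\|))$ in all cases, and (10) gives (ii).

By (ii) with $\eta=0$, we have $g=-C\sum_{i\in B_j}z_i\mathbf 1\{u^Tz_i<1\}+O(\log b)$. Since $\nabla R(u)=-\mathbb E\,z\mathbf 1\{u^Tz<1\}$,

$$g/(Cb)=\nabla R(u)+O(\sqrt{\log b/b}).\tag{11}$$

Taking $u=w^\circ$ proves (i).

For $u\in\mathcal B$, the half-spaces $\{u^Tz<1\}$ and $\{z^Tw^\circ<1\}$ differ only within a slab of probability $\tilde O(b^{-1/2})$. Applying the deviation bound to their two set differences gives

$$g/(Cb)=\xi_j+\nabla R(u)+\tilde O(b^{-3/4})=H(u-a_j)+\tilde O(b^{-3/4}).$$

This proves (iii), and also (iv) for $u\in\mathcal B$.

Finally, convexity and Assumption 2.1(b) imply $\|\nabla R(u)\|\ge c\min(\|u-w^\circ\|,1)$. For $u\notin\mathcal B$, this dominates both $\|s\|/(Cb)$ and the error in (11). Also $\|u-v_j(s)\|\le2\|u-w^\circ\|$, so (iv) follows. ∎

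We now fix data for which the lemma holds, both for the blocks and for the whole set regarded as one block. By (iv),

$$-s\in\partial L_j(u)\ \text{ and }\ \|s\|\le S\quad\Longrightarrow\quad u=v_j(s)+\tilde O(b^{-3/4}).\tag{12}$$

This applies to $s=u=\hat w_j$, because $\|\hat w_j\|^2\le2Cb$. It shows first that $\hat w_j$ is bounded, so that $A^{-1}\hat w_j=O(1/b)$. The same argument applies to the whole set. We obtain

$$\hat w_j=a_j+\tilde O(b^{-3/4}),\qquad w^*=\frac1m\sum_ja_j+\tilde O(b^{-3/4}),\tag{13}$$

which proves (3).

The Gaussian limits in Section 2 follow from (13) and the central limit theorem for the independent centered averages $\xi_j$. Their covariance is $H^{-1}\Sigma H^{-1}$, where $\Sigma=\mathbb E\,zz^T\mathbf 1\{z^Tw^\circ<1\}$. The event in this expectation has positive probability. Otherwise $R$ would vanish on the ray $\{tw^\circ:t\ge1\}$, contrary to Assumption 2.1(b). Since hyperplanes have probability zero, $\Sigma$ is positive definite.

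### A.2. Motion of the Targets

Number the inner iterations $t=1,2,\dots$. Let $j_t$ be the block visited, and let $u_t$ and $v_j^t$ be the model and the targets afterwards. Initially $v_j^0=a_j$. Define the error $e_t=u_t-v_{j_t}^t$. If $t$ is the visit to $B_j$ in outer iteration $k$, then $w^{k,j}=v_j^{mk}+e_t$.

**LEMMA A.2.** *For either solver, with probability tending to one, all $k\le K$ and all $j$ satisfy*

$$\|v_j^{mk}-M_j(k)\|\le\frac cb\sum_{t=1}^{mk}\|e_t\|+\tilde O(b^{-3/4}).\tag{14}$$

PROOF. Draw an order for a fictitious outer iteration $0$, and let $j_0$ be its last block. Put $u_0=0$ and $e_0=-a_{j_0}=O(1)$. With $j=j_t$ and $j'=j_{t-1}$, Eq. (5) reads $A(v_j^{t-1}-v_j^t)=u_t-u_{t-1}$. Equivalently,

$$(A+I)v_j^t=Av_j^{t-1}+v_{j'}^{t-1}-(e_t-e_{t-1}).\tag{15}$$

Subtract $w^\circ$ from the targets and project on a unit eigenvector of $H$ with eigenvalue $\lambda$. Put $\theta=1/(Cb\lambda)$. Apart from the errors, (15) replaces entry $j$ by a convex combination of entries $j$ and $j'$, with weight $\theta/(1+\theta)$ on the latter. This map does not increase the maximum norm. Deleting the errors therefore changes the result by at most $2\theta\sum_{t=0}^{mk}\|e_t\|$.

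Let $X^k\in\mathbb R^m$ be the solution without errors after $k$ outer iterations, and put $X^{-1}=X^0$. Then $\|X^k\|_\infty\le\|X^0\|_\infty=\tilde O(b^{-1/2})$. Each entry moves by $O(\theta\|X^0\|)$ per outer iteration.

Let $\Pi_k$ be the 0–1 matrix whose row $j$ marks the block visited just before the visit to $B_j$ in outer iteration $k$. Put $\Pi=\mathbb E\Pi_k$. We have

$$\begin{aligned}X^k&=X^{k-1}+\theta(\Pi_k-I)X^{k-1}+O(\theta^2\|X^0\|)\\&=e^{\theta(\Pi-I)}X^{k-1}+\theta(\Pi_k-\Pi)X^{k-2}+O(\theta^2\|X^0\|).\end{aligned}$$

Because $e^{\theta(\Pi-I)}$ is a stochastic matrix, for $k\le K$,

$$X^k=e^{k\theta(\Pi-I)}X^0+\sum_{q=1}^k\theta\,e^{(k-q)\theta(\Pi-I)}(\Pi_q-\Pi)X^{q-2}+\tilde O(b^{-3/2}).$$

The matrix $\Pi_q$ depends only on orders $q-1$ and $q$, while $X^{q-2}$ depends only on earlier orders. Thus the even terms of the sum are martingale differences of size $\tilde O(b^{-3/2})$, and so are the odd terms. By Azuma's inequality and a union bound over $k$, the sum is $\tilde O(b^{-1})$ for all $k\le K$.

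For the cyclic order, $(\Pi X)_j=X_{j-1}$, and expanding the exponential gives (6). For the permuted order, block $j$ comes first with probability $1/m$, and its predecessor is then uniform over all blocks. Otherwise its predecessor is uniform over the other blocks. Hence $\Pi$ has diagonal entries $1/m^2$ and other entries $1/m+1/m^2$. That is,

$$\Pi-I=-(1+1/m)(I-\mathbf 1\mathbf 1^T/m),$$

which gives (7). By (13), replacing the $a_j$ by the $\hat w_j$ costs $\tilde O(b^{-3/4})$. ∎

### A.3. Size of the Shares

Let $\kappa$ be the first outer iteration at whose end some share has norm above $S/2$, with $\kappa=\infty$ if there is none.

**LEMMA A.3.** *All shares have norm at most $S$ throughout outer iterations $k\le\kappa$. If (14) holds and $\sum_{t=1}^{m\min(\kappa,K)}\|e_t\|\le\sqrt b$, then $\kappa>K$.*

PROOF. Since $f$ never exceeds $f(0)=0$, we always have $\|w\|^2\le2Cl$. By (5), a share moves by $O(\sqrt b)$ within an outer iteration. This proves the first claim.

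For the second, take $k=\min(\kappa,K)$. Both $a_j$ and $M_j(k)$ lie within $O(\sqrt{\log b/b})$ of $w^\circ$, and by (14) so does $v_j^{mk}$. Thus $s_j=A(a_j-v_j^{mk})$ has norm $O(\sqrt{b\log b})<S/2$. Hence $k\ne\kappa$. ∎

An accurate solution has $\alpha_i=C$ where $w^Tz_i<1$ and $\alpha_i=0$ where $w^Tz_i>1$, for $i\in B_j$. Thus $-s_j\in\partial L_j(w)$, and (12) gives $e_t=\tilde O(b^{-3/4})$ for $1\le t\le m\kappa$. The sum in Lemma A.3 is then $\tilde O(b^{1/4})$, so $\kappa>K$. Theorem 3.1 follows from (14). ∎

## B. PROOF OF THEOREM 3.2

The data remain fixed, and expectations are over the randomness of the algorithm. Put $g_i(u)=u^Tz_i-1$. Let $h_i(u)=\alpha_i$ if $g_i(u)\ge0$, and $h_i(u)=C-\alpha_i$ otherwise. Define

$$\Gamma_j(u)=L_j(u)+s_j^Tu-\sum_{i\in B_j}\alpha_i=\sum_{i\in B_j}h_i(u)|g_i(u)|\ \ge0.$$

### B.1. One Round of Coordinate Descent

**LEMMA B.1.** *Start a round on $B_j$ from a fixed feasible $\alpha$ with $f(\alpha)\le0$ and $\|s_j\|\le S$. Let $\Delta$ be the decrease of $f$ in the round, and let $e$ be the value of $w-v_j$ at its end. Then, with $\Gamma_j(v_j)$ evaluated at the start,*

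$$\Gamma_j(v_j)^{3/2}=O(\sqrt b)\,(\mathbb E\Delta+1/b),\qquad \mathbb E\|e\|^2=\tilde O(b^{-1/3})\,(\mathbb E\Delta+1/b).$$

PROOF. In this proof, $\alpha$, $s_j$, $h_i$, and $v=v_j$ refer to the start of the round. Note that $v$ is bounded. Each variable is updated once. If $\alpha_i$ is updated when the model is $u$, then $f$ decreases by

$$\psi_i(u)=\max_{-\alpha_i\le d\le C-\alpha_i}\Big(-d\,g_i(u)-\frac{d^2}2\Big).$$

This function is convex with a 1-Lipschitz gradient, and the new model is $u-\nabla\psi_i(u)$. The optimal step has length $\min(|g_i(u)|,h_i(u))$. Consequently,

$$\tfrac12\|\nabla\psi_i\|^2\le\psi_i\le\tfrac12g_i^2,\qquad \psi_i\ge\tfrac12h_i|g_i|\min(|g_i|/C,1).\tag{16}$$

*Step 1: Growth on random subsets.* Put $\rho_0=b^{-2/3}$ and $b_0=\lceil b^{2/3}\log^2b\rceil$. For $U\subseteq B_j$, let $\Psi_U$ be the mean of $\psi_i$ over $U$. We claim that a uniform subset of any given size at least $b_0$ satisfies the following with probability $1-O(b^{-10})$:

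$$\Psi_U(u)\ge c\min(\rho^3,\rho)\quad\text{for all $u$ with }\rho=\|u-v\|\ge\rho_0,\tag{17}$$

$$\Psi_U(v)=O\big(\Psi_U(u)+\rho_0^3\big)\quad\text{for all }u.\tag{18}$$

Let $\rho=\|u-v\|\ge\rho_0$. The subgradient $g=-C\sum_{i\in B_j}z_i\mathbf 1\{g_i(u)<0\}$ satisfies $\|g+s_j\|\le\sum_{i\in B_j}h_i(u)$. By Lemma A.1(iv), this sum is at least $cb\min(\rho,1)$. By Lemma A.1(ii), only $O(c_1b\min(\rho,1)+\log b)$ indices have $|g_i(u)|\le c_1\rho$. For a small constant $c_1$, the array

$$h_i(u)\,\mathbf 1\{|g_i(u)|>c_1\rho\},\qquad i\in B_j,$$

therefore has mean at least $c\min(\rho,1)$. Also by Lemma A.1(ii), the array $\mathbf 1\{|g_i(v)|\le2\rho\}$ has mean $O(\min(\rho,1))$.

Each array is nonnegative, bounded, and determined by two half-spaces. Hence only $b^{O(1)}$ distinct arrays occur as $u$ varies. Chernoff bounds remain valid for sampling without replacement [Hoeffding 1963, Theorem 4]. Both estimates of the means thus hold on $U$, with other constants, except with probability $b^{O(1)}e^{-cb_0\rho_0}=O(b^{-10})$.

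The first estimate and (16) give (17). For (18), put $\rho=\max(\|u-v\|,\rho_0)$. If $|g_i(v)|>2\rho$, then $g_i(u)$ has the same sign as $g_i(v)$ and at least half its size. Using half of the step that is optimal at $v$ shows that $\psi_i(u)\ge\psi_i(v)/4$. The other indices form a fraction $O(\min(\rho,1))$ of $U$ and have $\psi_i(v)=O(\min(\rho^2,1))$. By (17), their contribution is $O(\Psi_U(u)+\rho_0^3)$. This proves the claim.

*Step 2: The first bound.* Let $u^0,\dots,u^b$ be the models in the round, and let $U_q$ be the set of indices not used before update $q$. The set $U_q$ is a uniform subset, and given the past, the next index is uniform in $U_q$. Put $\sigma=\Psi_{B_j}(v)$. Then

$$\mathbb E\Psi_{U_q}(v)=\sigma,\qquad \mathbb E\Delta=\sum_q\mathbb E\Psi_{U_q}(u^{q-1}).$$

Apply (18) with $u=u^{q-1}$, take expectations, and sum over $q\le b/2$. The exceptional events are negligible because $\psi_i(v)=O(1)$. We obtain

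$$b\sigma=O(\mathbb E\Delta+1/b).\tag{19}$$

Let $\eta=(\sigma+b^{-2})^{1/3}$, so that $\rho_0\le\eta=O(1)$. By Lemma A.1(ii), the indices with $|g_i(v)|\le\eta$ contribute $O(b\eta^2)$ to $\Gamma_j(v)$. By (16), the others contribute $O(b\sigma/\eta)=O(b\eta^2)$. Together with (19), this proves the first bound.

*Step 3: The second bound.* Let $p=\nabla\psi_i(u)$ and $p'=\nabla\psi_i(v)$. Convexity and the Lipschitz gradient give

$$\psi_i(v)\ge\psi_i(u)+p^T(v-u)+\tfrac12\|p-p'\|^2.$$

Also, by (16), $\|p\|^2-\|p-p'\|^2\le\frac12\|p\|^2+\|p'\|^2\le\psi_i(u)+2\psi_i(v)$. Expanding the square now yields

$$\|u-p-v\|^2\le\|u-v\|^2-\psi_i(u)+4\psi_i(v).\tag{20}$$

Every model $u$ in the round has $\rho=\|u-v\|=O(\sqrt b)\le1/\rho_0$. In this range, (17) implies $\Psi_U(u)\ge c\rho_0(\rho^2-\rho_0^2)$. Put $D_q=\mathbb E\|u^q-v\|^2$. By (20),

$$D_q\le(1-c\rho_0)D_{q-1}+O(\rho_0^3+\sigma)\qquad\text{for }q\le b-b_0,$$

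where $O(\rho_0^3)$ also absorbs the event that (17) fails. Since $D_0=O(b)$ and $b\rho_0=b^{1/3}$, we get $D_{b-b_0}=O(\rho_0^2+\sigma/\rho_0)$. By (20), each of the last $b_0$ updates adds at most $4\sigma$. Therefore

$$D_b=\tilde O(b^{2/3})(\sigma+b^{-2})=\tilde O(b^{-1/3})(\mathbb E\Delta+1/b).$$

Finally, (5) gives $e=u^b-v+A^{-1}(u^b-u^0)$. By (16) and the Cauchy–Schwarz inequality, $\|u^b-u^0\|^2\le2b\Delta$. The last term of $e$ thus has squared norm $O(\Delta/b)$, and the second bound follows. ∎

### B.2. Accumulation of the Errors

By (4) and strong duality,

$$f(\alpha)-f^*=\tfrac12\|w-w^*\|^2+\sum_j\Gamma_j(w^*).\tag{21}$$

The subgradients of $\Gamma_j$ are the vectors $g+s_j$. If all shares have norm at most $S$, we can integrate Lemma A.1(iii) along the segment from $v_j$ to $w^*$, which lies in $\mathcal B$. Writing $\|x\|_A^2=x^TAx$, we obtain

$$f(\alpha)-f^*=\tfrac12\|w-w^*\|^2+\sum_j\Gamma_j(v_j)+\tfrac12\sum_j\|v_j-w^*\|_A^2+\tilde O(b^{-1/4}).\tag{22}$$

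Define

$$F_k=\mathbb E\big[G_k\mathbf 1\{k<\kappa\}\big],\qquad \delta_k=\mathbb E\big[(G_{k-1}-G_k)\mathbf 1\{k\le\kappa\}\big].$$

Then $F_0\le Cl$ and $0\le\delta_k\le F_{k-1}-F_k$. Let $Y_k$ be the sum of $\|e_t\|^2$ over outer iteration $k$, multiplied by $\mathbf 1\{k\le\kappa\}$. Let $Z_k$ be the value of $\sum_j\Gamma_j(v_j)$ after that iteration, multiplied by $\mathbf 1\{k<\kappa\}$.

Whether $k\le\kappa$, and whether a given round is run, are both known before that round starts. We can thus apply Lemma B.1 conditionally to each of the at most $mN$ rounds. Moreover, $\Gamma_j(v_j)$ depends only on the variables of $B_j$, so it does not change between visits. Hence

$$\mathbb EY_k=\tilde O(b^{-1/3})(\delta_k+1/b),\qquad \mathbb EZ_k^{3/2}=O(\sqrt b)(\delta_{k+1}+1/b).\tag{23}$$

For $1\le k<\kappa$, the targets lie in $\mathcal B$, so (22) gives $G_k\le Y_k+Z_k+\tilde O(1)$. Take expectations, and use (23), Jensen's inequality, and $\delta_k\le Cl$. For some $\Lambda=\tilde O(1)$ and all $k\ge1$,

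$$F_{k+1}\le F_k\le cb^{1/3}(F_{k-1}-F_{k+1})^{2/3}+\Lambda.$$

The bounded sequence $\omega_r=\max(F_{2r}-\Lambda,0)/b$ therefore satisfies $\omega_{r+1}+c\,\omega_{r+1}^{3/2}\le\omega_r$. As long as it is positive, $\omega_r^{-1/2}$ increases by at least a constant per step. Thus $\omega_r=O(r^{-2})$, and

$$\sum_{k>q}\delta_k\le F_q=\tilde O(1+b/q^2)\qquad\text{for }q\ge1.\tag{24}$$

By (23), (24), and the Cauchy–Schwarz inequality, for $1\le q\le K$,

$$\sum_{q<k\le2q}\mathbb E\sqrt{Y_k}=\tilde O\big(b^{-1/6}\sqrt{q+b/q}\,\big)=\tilde O(b^{1/3}).$$

The term $k=1$ is also $\tilde O(b^{1/3})$. Sum over $q=1,2,4,\dots$ and apply Markov's inequality. The sum of errors in Lemma A.3 is then $\tilde O(b^{1/3})$. Hence $\kappa>K$ with probability tending to one, and (14) gives

$$\max_{k\le K}\max_j\|v_j^{mk}-M_j(k)\|=\tilde O(b^{-2/3}).\tag{25}$$

Taking $q=\lfloor\sqrt b\rfloor$ in (24), we also obtain from (23) and Markov's inequality that

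$$\sum_{\sqrt b<k\le K}Y_k=\tilde O(b^{-1/3}),\qquad\sum_{\sqrt b<k\le K}Z_k^{3/2}=\tilde O(\sqrt b).\tag{26}$$

Since $w^{k,j}=v_j^{mk}+e_t$, Eqs. (25) and (26) prove the first statement of Theorem 3.2. The second follows by counting the terms larger than $b^{-7/6}$. ∎

## C. PROOFS FOR SECTION 4

For both orders, the matrix $\Pi$ of Lemma A.2 is circulant. It is therefore diagonal in the orthonormal Fourier basis of $\mathbb C^m$. The eigenvalue of $I-\Pi$ on the constant vector is $0$, and its other eigenvalues have real parts $\gamma_1,\dots,\gamma_{m-1}$.

PROOF OF COROLLARY 4.1. By Theorem 3.1, we may replace $w^{k,j}$ by $M_j(k)$. The limit is then a weighted sum of $m$ independent $\mathcal N(0,\sigma_\phi^2)$ variables, whose weights form row $j$ of $e^{\tau(\Pi-I)}$. By Parseval's identity, the squared weights sum to the right side of (8). For the loose solver, the window has length $o(b)$, and the exceptional iterations of Theorem 3.2 form a vanishing fraction of it. ∎

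PROOF OF THEOREM 4.2. Put $V_k=\frac12\sum_j\|M_j(k)-\bar w\|_A^2$. Eq. (25) holds for both solvers. Together with (3) and (22), it gives, uniformly for $0\le k\le K$,

$$G_k=V_k+\tfrac12\|w-w^*\|^2+\sum_j\Gamma_j(v_j)+\tilde O(b^{-1/6}).$$

The two middle terms are nonnegative. We show that they are usually small.

With the accurate solver and $k\ge1$, we have $\|w-w^*\|^2=\tilde O(1/b)$. Also $\Gamma_j$ vanishes at $w^{k,j}=v_j+\tilde O(b^{-3/4})$, so $\Gamma_j(v_j)=\tilde O(b^{-1/2})$ by Lemma A.1(iii).

With the loose solver, (26) gives $\|w-w^*\|^2=\tilde O(b^{-1/3})$ for $k>\sqrt b$. It also shows that $Z_k>b^{-1/6}$ for only $\tilde O(b^{3/4})$ values of $k\le K$.

Since $\epsilon\ge b^{-1/7}$, in both cases

$$\begin{aligned}G_k&\ge V_k-o(\epsilon)&&\text{for all }k\le K,\\ G_k&\le V_k+o(\epsilon)&&\text{for all but }\tilde O(b^{3/4})\text{ values of }k\le K.\end{aligned}\tag{27}$$

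Expand $V_k$ in the Fourier basis and in an eigenbasis of $H$, with eigenvalues $\lambda_1,\dots,\lambda_n$:

$$V_k=\sum_{p=1}^n\sum_{r=1}^{m-1}\beta_{pr}\exp\Big(-\frac{2\gamma_rk}{Cb\lambda_p}\Big).$$

Here $\beta_{pr}$ is $C\lambda_p/2$ times the squared modulus of a Fourier coefficient of the $p$th components of the vectors $\sqrt b(\hat w_j-w^\circ)$. By Appendix A.1, it converges in distribution to an almost surely positive and finite variable. The smallest ratio $\gamma_r/\lambda_p$ is $\gamma_1/\lambda_1$. Hence $\log V_k+2\gamma_1k/(Cb\lambda_1)$ is bounded in probability, uniformly in $k$.

Put $k_*=C\lambda_1b\log(1/\epsilon)/(2\gamma_1)$, so that $b\ll k_*\ll K$, and fix $\eta\in(0,1)$. With probability tending to one, $V_k\ge2\epsilon$ for all $k\le(1-\eta)k_*$, and $V_k\le\epsilon/2$ for all $k\ge(1+\eta)k_*$. By (27),

$$(1-\eta)k_*\le k(\epsilon)\le(1+\eta)k_*+\tilde O(b^{3/4}).\qquad∎$$

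PROOF OF PROPOSITION 4.3. Now $L_j(u)=\sum_{i\in B_j}\ell_\nu(u^Tz_i)$, and $f$ has the additional term $\frac\nu2\|\alpha\|^2$. We put $\xi_j=\nabla L_j(w^\circ)/(Cb)$, where

$$\nabla L_j(u)=-\int_0^C\sum_{i\in B_j}z_i\mathbf 1\{u^Tz_i<1-\nu a\}\,da.$$

The deviation bounds in Lemma A.1 are uniform over half-spaces, so they can be averaged over $a$. The slabs used for part (iii) have average probability $\tilde O(b^{-1/2})$, and the right side of (10) is concave in the probability. Thus parts (i), (iii), and (iv) remain valid. The limiting covariance is positive definite by the same argument as before.

The bound $\|w\|^2\le2Cl$ still holds. After an accurate solution, each $\alpha_i$ of the block attains the maximum that defines $\ell_\nu(w^Tz_i)$, so $s_j=-\nabla L_j(w)$. Identity (21) holds with

$$\Gamma_j(u)=L_j(u)+s_j^Tu-\sum_{i\in B_j}\big(\alpha_i-\nu\alpha_i^2/2\big).$$

This function is nonnegative and vanishes at the model returned by the accurate solver. The proofs for that solver use no other property of the loss. ∎

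## D. PROOF OF THEOREM 5.1

By Theorem 3.1 and (3), $\tilde w=w^*+\tilde O(b^{-3/4})$. Step 2 makes $-s_j\in\partial L_j(\tilde w)$, so Lemma A.1(iii) with $s=0$ gives $s_j=A(a_j-\tilde w)+\tilde O(b^{1/4})$. Using (13), after step 2 we have

$$s_j=O(\sqrt{b\log b}),\qquad v_j=w^*+\tilde O(b^{-3/4}),\qquad w=\sum_js_j=\tilde O(b^{1/4}).$$

In particular $f\le\tilde O(\sqrt b)$, so $\|w\|=O(\sqrt b)$ throughout step 3. By (5), the shares keep norm at most $S$. By (12), the model after each visit is within $\tilde O(b^{-3/4})$ of the new target, and hence is bounded.

Applying (5) again, each share moves by only $\tilde O(b^{1/4})$ in step 3, and each target by $\tilde O(b^{-3/4})$. The model after every visit is therefore $w^*+\tilde O(b^{-3/4})$.

At the end, $\Gamma_j$ vanishes at the model obtained after the visit to $B_j$. The segment from this model to $w^*$ has length $\tilde O(b^{-3/4})$. By Lemma A.1(iii), the subgradients of $\Gamma_j$ on it are $\tilde O(b^{1/4})$. Thus $\Gamma_j(w^*)=\tilde O(b^{-1/2})$, and (21) completes the proof. ∎
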